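\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Convergence Threshold of Policy Gradient\\ for Linear Quadratic Gaussian Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods are routinely used to train recurrent policies under partial observation, and Linear Quadratic Gaussian (LQG) control is the basic test case for their theory. Its landscape is known to be benign in several respects, which raises the question of whether the unmodified method reaches the optimal controller from almost every stabilizing initialization. We show that it does not, and we determine the largest sublevel set on which it does. For every plant with positive definite weights and noise covariances, and with fewer sensors or fewer actuators than states, the threshold is the best cost attainable with one controller state removed. Below it, gradient flow reaches the optimal cost from every initialization. At every level above it, an open set of initializations loses closed-loop stability in finite time, at essentially the initial cost. From these initializations, gradient descent produces an unstable closed loop for all but an arbitrarily small fraction of small step sizes. When the controller has at least two more states than there are sensors or actuators, Armijo line searches with bounded steps stall as well. In particular, almost-everywhere convergence fails for every open-loop stable plant in this class and for every overparameterized controller.
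\end{abstract}

\section{Introduction}

Direct policy search is one of the main tools of reinforcement learning. It runs a gradient method on the parameters of a policy, although the closed-loop cost is nonconvex and is finite only on the set of stabilizing policies. For the Linear Quadratic Regulator this is well understood: the cost is coercive and gradient dominated, so gradient descent with a small step converges to the optimum from any stabilizing gain \cite{fazel}. Much less is known when the state is only partially observed and the policy needs a memory.

The standard model for this situation is Linear Quadratic Gaussian (LQG) control, where the policy is a linear recurrent network
\[
z_{t+1}=Fz_t+Gy_t,\qquad u_t=Hz_t,\qquad z_t\in\R^\ell .
\]
Its landscape is encouraging. When $\ell$ equals the dimension $n$ of the plant, controllable and observable stationary points are globally optimal \cite{tzl}, and spurious local minima have recently been excluded \cite{zt}. Suboptimal saddle points exist, but they need not attract a set of positive measure. The global convergence of policy gradient has nevertheless remained open \cite{tzl,survey}. Since the cost is not coercive, even convergence to a stationary point was not known \cite{sadamoto}.

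In this paper we decide whether plain policy gradient on $(F,G,H)$ reaches the optimal cost from almost every stabilizing initialization. Let $m$ and $p$ be the numbers of actuators and sensors, and let $J^*_{\ell-1}$ be the infimum of the cost over stabilizing controllers with $\ell-1$ states. We prove the following, with no genericity assumption on the plant.
\begin{itemize}
\item If $\ell>\min(m,p)$, then at every cost level above $J^*_{\ell-1}$ there is an open set of initializations from which gradient flow reaches the stability boundary in finite time, with almost no decrease of the cost. From the same set, gradient descent destabilizes the plant for most small step sizes (Theorem~\ref{thm:flow}).
\item If $\ell>\min(m,p)+1$, rejecting bad steps does not help. On an open set of initializations, every method with short steps and a sufficient decrease condition stalls at a suboptimal cost, while the gradient stays bounded away from zero (Theorem~\ref{thm:armijo}).
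\item The level $J^*_{\ell-1}$ is exact: for $\ell=n$, gradient flow, small constant steps and backtracking all reach the optimal cost from every initialization below it (Theorem~\ref{thm:positive}). Thus, for $\ell\geqslant n$ and $\ell>\min(m,p)$, the flow converges from almost every stabilizing initialization if and only if no controller with $\ell-1$ states stabilizes the plant (Corollary~\ref{cor}).
\end{itemize}

\subsection{Related works}

\paragraph{The landscape of LQG}
Tang, Zheng and Li \cite{tzl} describe the connected components of the stabilizing set, exhibit suboptimal stationary points, observe that the cost is not coercive, and prove that minimal stationary points are optimal. The last fact is related to the optimal projection equations of \cite{hb}, and we use it in Theorem~\ref{thm:positive}. Further optimality certificates are given in \cite{zpt}, and local minima are treated in \cite{zt}. These results concern points inside the stabilizing set. The trajectories that we construct never approach a stationary point, so they are compatible with all of them.

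\paragraph{Modified algorithms and parameterizations}
Perturbations that escape high-order saddles are proposed in \cite{zsfl}, and a locally convergent Riemannian method in \cite{km}. For the filtering problem, \cite{umenberger} report numerical failures of gradient descent and prove global convergence after adding a regularizer and a reconditioning step. With input--output histories as parameters, \cite{sadamoto} reach approximate stationary points through a relaxed cost, and \cite{fallah} prove convergence up to a truncation error on a restricted policy class. We study the original cost and parameters.

\paragraph{Boundary effects and jamming}
The closest work in spirit is that of Liu \cite{liu}, who studies boundary collisions of policy-gradient flows for state feedback, in connection with weak excitation. Here all weights and covariances are positive definite, and the degenerate mode comes from the memory of the controller. It is classical that line-search methods can jam at a nonstationary kink of a nonsmooth function \cite{wolfe,asl}. Theorem~\ref{thm:armijo} uses this mechanism. The new point is that such kinks occur in the LQG cost for every plant covered by the theorem, and at every level above the threshold.

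\paragraph{Symmetry and conserved quantities}
Rescaling symmetries give conserved imbalances for gradient flow in neural networks \cite{du}. The analogous quantity for state-space realizations appears in Euclidean norm balancing \cite{hm}, and the boundedness argument in Proposition~\ref{prop:bounded} is a standard one in that theory. We also use the symmetry in the opposite direction: an unbalanced realization leaves the controller unchanged but makes a chosen block of weights move much faster than the others.

\subsection{Notation}
The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices and tuples of matrices, and gradients refer to this norm. We write $\|\cdot\|$ for the operator norm, $\rho$ for the spectral radius, $\partial k$ for the Jacobian of a map $k$, and $e_1$ for the first basis vector of $\R^m$. A realization is \emph{minimal} if it is controllable and observable. The \emph{Markov parameters} of $(F,G,H)$ are the matrices $HF^jG$, $j\geqslant0$. The \emph{lower density} of a set $\mathcal F\subset(0,\infty)$ is $\liminf_{\bar\eta\to0}\mathrm{Leb}(\mathcal F\cap(0,\bar\eta))/\bar\eta$.

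\section{Policy Gradient for LQG Control}

Consider the plant
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\]
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$, and independent Gaussian white noises of covariances $W$ and $V$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$. Throughout the paper,
\begin{equation}\tag{$\mathcal H$}
W,V,Q,R\succ0,\qquad (A,B)\text{ is stabilizable},\qquad (A,C)\text{ is detectable}.
\end{equation}
For a controller $\theta=(F,G,H)$ of order $\ell$, set
\[
\bA=\begin{pmatrix}A&BH\\GC&F\end{pmatrix},\qquad
\bB=\diag(W^{1/2},GV^{1/2}),\qquad \bC=\diag(Q^{1/2},R^{1/2}H).
\]
On the open set $\cS_\ell=\{\theta:\rho(\bA)<1\}$ of stabilizing controllers, the expected stationary cost is the analytic function
\begin{equation}\label{eq:J}
J(\theta)=\sum_{t\geqslant0}|\bC\bA^t\bB|^2 .
\end{equation}
Let $J^*_\ell=\inf_{\cS_\ell}J$, with $\inf\emptyset=\infty$. Order zero means $u_t=0$. Padding with zeros shows that $J^*_\ell$ is nonincreasing in $\ell$. By classical LQG theory, it equals the optimal cost $J^*$ for all $\ell\geqslant n$.

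We study gradient flow and gradient descent,
\[
\frac{d\theta}{d\tau}=-\nabla J(\theta),\qquad\qquad \theta_{j+1}=\theta_j-\eta_j\nabla J(\theta_j).
\]
A step satisfies the \emph{Armijo condition} with constant $c\in(0,1)$ if $\theta_{j+1}\in\cS_\ell$ and $J(\theta_{j+1})\leqslant J(\theta_j)-c\eta_j|\nabla J(\theta_j)|^2$. \emph{Backtracking} starts each iteration from a fixed trial step and shrinks it by a fixed factor until this holds.

The cost has two symmetries. It is invariant under the similarities $T\cdot\theta=(TFT^{-1},TG,HT^{-1})$. It is also unchanged when the data $(A,B,C,Q,R,W,V)$ are replaced by $(A^\top,C^\top,B^\top,W,V,Q,R)$ and $\theta$ by $(F^\top,H^\top,G^\top)$. The second map is an isometry that exchanges $m$ and $p$. \emph{In all proofs we may therefore assume that $m=\min(m,p)$.}

We first describe the cost near the stability boundary. We then prove the two failure theorems, and finally the matching convergence result.

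\subsection{On the cost near the stability boundary}

Define the imbalance of a controller by
\[
D(\theta)=FF^\top-F^\top F+GG^\top-H^\top H .
\]

\begin{proposition}\label{prop:bounded}
Let $(\theta_i)$ be a sequence in $\cS_\ell$ with $J(\theta_i)\leqslant\bar J<\infty$.
\begin{enumerate}
\item Each Markov parameter is bounded along the sequence.
\item If $\theta_i\to\theta=(F,G,H)$, then a minimal realization of $\theta$ is stabilizing and has cost at most $\bar J$. If moreover $\theta\notin\cS_\ell$, then $F$ has an eigenvalue of modulus one.
\item If $D(\theta_i)$ is bounded, then $\theta_i$ is bounded.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}\\
1. By \eqref{eq:J}, the closed-loop response of $u_{j+1}$ to $v_0$ is bounded. It equals $HF^jG$ plus a polynomial in the earlier Markov parameters, so the claim follows by induction on $j$.\\
2. Each $\bC\bA^t\bB$ is a polynomial in the Markov parameters of the controller. By Fatou's lemma, the series \eqref{eq:J} for a minimal realization $\theta'$ of $\theta$ is at most $\bar J$. Since $W,V,Q,R\succ0$, the eigenvector test shows that the triple $(\bA,\bB,\bC)$ of $\theta'$ is minimal. A minimal system with a square-summable impulse response is stable, so $\theta'$ is stabilizing. By the Kalman decomposition, the remaining eigenvalues of $\bA(\theta)$ are eigenvalues of $F$. As $\rho(\bA(\theta))\leqslant1$, the second assertion follows.\\
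3. Otherwise, along a subsequence, $|\theta_i|\to\infty$ and $\theta_i/|\theta_i|$ tends to some $(F,G,H)$ of norm one. By homogeneity and the first claim, this limit has $D=0$ and $HF^jG=0$ for all $j$. Let $\Pi$ be the orthogonal projector onto its reachable subspace. Then $\Pi G=G$, $H\Pi=0$ and $F\Pi=\Pi F\Pi$, so
\[
0=\tr(\Pi D)=|\Pi F|^2-|\Pi F\Pi|^2+|G|^2\geqslant|G|^2 .
\]
Thus $G=0$. Now $\tr D=0$ gives $H=0$, and $D=0$ says that $F$ is normal. Finally, $\bA(\theta_i)/|\theta_i|\to\diag(0,F)$ shows that $\rho(F)=0$. Hence $F=0$, a contradiction.\qed\\

Our boundary points are built from a controller of order $\ell-1$, whose cost we can prescribe. Fix a nonzero vector $g\in\R^p$.

\begin{lemma}\label{lem:choice}
Let $\ell\geqslant m+1$ and $J^*_{\ell-1}\leqslant J_1<J_2<\infty$. There is $\theta_\circ=(F_\circ,G_\circ,H_\circ)\in\cS_{\ell-1}$ such that $J_1<J(\theta_\circ)<J_2$, the matrix $H_\circ$ has rank $m$, and $F_\circ$ has no eigenvalue of modulus one. If $\ell\geqslant m+2$, we can also require that
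\begin{equation}\label{eq:beta}
\beta^\top\nabla_GJ(\theta_\circ)\,g\neq0\qquad\text{for some }\beta\in\ker H_\circ .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
The set $\{J<J_2\}\subset\cS_{\ell-1}$ is open and nonempty. It therefore contains a point $(F_\circ,G,H_\circ)$ such that $H_\circ$ has rank $m$, the pair $(F_\circ,H_\circ)$ is observable, and $F_\circ$ has no eigenvalue of modulus one. Take $\beta\neq0$, in $\ker H_\circ$ if $\ell\geqslant m+2$. Consider the analytic function $\varsigma\mapsto J(F_\circ,G+\varsigma\beta g^\top,H_\circ)$ on the largest interval around $0$ where the controller is stabilizing.

This function is unbounded. If the interval is unbounded, this follows from Proposition~\ref{prop:bounded}.1, because $H_\circ F_\circ^j\beta\neq0$ for some $j$. If it has a finite endpoint, this follows from Proposition~\ref{prop:bounded}.2. Hence the function takes values in $(J_1,J_2)$ on a nonempty open set, and its derivative is nonzero at some point of that set.\qed\\

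We now append an integrator that has no influence on the control:
\[
\bar\theta=\left(\begin{pmatrix}F_\circ&0\\0&1\end{pmatrix},\ \begin{pmatrix}G_\circ\\g^\top\end{pmatrix},\ \begin{pmatrix}H_\circ&0\end{pmatrix}\right).
\]
A general controller of order $\ell$ is written in the same blocks as
\[
F=\begin{pmatrix}F_1&b\\f^\top&a\end{pmatrix},\qquad G=\begin{pmatrix}G_1\\g_2^\top\end{pmatrix},\qquad H=\begin{pmatrix}H_1&h\end{pmatrix}.
\]
Thus $a$ is the self-loop of the last state and $(b,h)$ are its outgoing weights. Let $\cZ=\{b=0,\ h=0\}$.

\begin{proposition}\label{prop:normal}
On a neighborhood of $\bar\theta$ there are analytic functions $\eps,\varphi$ with values in $\R$, and $k$ with values in $\R^m$, with the following properties.
\begin{enumerate}
\item We have $\rho(\bA)=1-\eps$ and, where $\eps>0$,
\begin{equation}\label{eq:normal}
J=\frac{|k|^2}{\eps}+\varphi .
\end{equation}
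Both $\eps$ and $\varphi$ are invariant under similarities close to the identity.
\item On $\cZ$ we have $k=0$, $\eps=1-a$ and $\varphi=J(F_1,G_1,H_1)$.
\item The matrix $M=\partial_bk(\bar\theta)$ has rank $m$, and $\ker M=(I-F_\circ)\ker H_\circ$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}\\
1. The matrix $\bA(\bar\theta)$ is block lower triangular, with diagonal blocks $\bA(\theta_\circ)$ and $1$. Near $\bar\theta$, the matrix $\bA$ therefore has a simple dominant eigenvalue $\lambda$, with right eigenvector $\br=(\br_x,\br_z,1)$ and left eigenvector $\bl$ normalized by $\bl^\top\br=1$. All three are analytic in $\theta$. Write $\bA^t=\lambda^t\br\bl^\top+N_t$. The matrices $N_t$ and $\lambda^tN_t$ decay geometrically, uniformly on a complex neighborhood of $\bar\theta$. Substituting in \eqref{eq:J} gives
\[
J=\frac{|\bC\br|^2\,|\bB^\top\bl|^2}{1-\lambda^2}+\varphi,\qquad
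\varphi=\sum_{t\geqslant0}\Big(2\lambda^t\langle\bC\br\bl^\top\bB,\bC N_t\bB\rangle+|\bC N_t\bB|^2\Big).
\]
Thus $\varphi$ is analytic on a full neighborhood of $\bar\theta$. Both $\varphi$ and $\eps:=1-\lambda$ are similarity invariant.

At $\bar\theta$ we have $\br=(0,0,1)$ and $\bl=(\bl_x,\bl_z,1)$, with $\bl_z^\top(I-F_\circ)=\bl_x^\top BH_\circ$. If $\bB^\top\bl$ vanished, we would get successively $\bl_x=0$, $\bl_z=0$ and $g=0$. So $|\bB^\top\bl|$ is positive and analytic near $\bar\theta$.

Put $\br_u=H_1\br_z+h$. The first block of the eigenvalue equation reads $(\lambda I-A)\br_x=B\br_u$. By stabilizability, the solutions of this equation form a space of dimension $m$ for $\lambda$ near $1$. Choose a basis of this space that is analytic in $\lambda$ and orthonormal for $\diag(Q,R)$, and let $k_0\in\R^m$ be the coordinates of $(\br_x,\br_u)$. Then $|\bC\br|=|k_0|$, and \eqref{eq:normal} holds with $k=|\bB^\top\bl|(1+\lambda)^{-1/2}k_0$.\\
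2. On $\cZ$ we have $\br=(0,0,1)$ and $\lambda=a$, hence $k=0$. The last state does not affect the control, so $\varphi=J(F_1,G_1,H_1)$ for $a<1$. This extends to all $a$ near $1$ by analyticity.\\
3. Differentiating the eigenvalue equation at $\bar\theta$ in a direction $\dot b$ gives
\[
(I-\bA(\theta_\circ))\begin{pmatrix}\dot\br_x\\\dot\br_z\end{pmatrix}=\begin{pmatrix}0\\\dot b\end{pmatrix}.
\]
Since $k_0(\bar\theta)=0$, the vector $M\dot b$ is a fixed positive multiple of the coordinates of $(\dot\br_x,H_\circ\dot\br_z)$. Every pair $(x,u)$ with $(I-A)x=Bu$ arises in this way: choose $z$ with $H_\circ z=u$ and take $\dot b=(I-F_\circ)z-G_\circ Cx$. So $M$ is onto. The pair vanishes exactly when $\dot b=(I-F_\circ)z$ with $H_\circ z=0$.\qed

\paragraph{Changing the realization}
The cost is invariant under similarities, but its gradient dynamics are not. For $\gamma\in\R^{\ell-1}$ and $\alpha_1,\alpha_2\geqslant1$, let
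\[
T=\begin{pmatrix}\alpha_1^{-1}I&0\\0&\alpha_2\end{pmatrix}\begin{pmatrix}I&0\\\gamma^\top&1\end{pmatrix},\qquad\hat\theta=T\cdot\bar\theta .
\]
We record the quantities $M$, $d_\eps=\nabla_b\eps(\bar\theta)$, $d_\varphi=\nabla_b\varphi(\bar\theta)$ and $\Gamma=\nabla_FJ(\theta_\circ)$, which do not depend on $T$. Near $\hat\theta$, we use the letters $k,\eps,\varphi$ for the compositions of these functions with $\theta\mapsto T^{-1}\cdot\theta$, so that \eqref{eq:normal} still holds. At $\hat\theta$,
\begin{equation}\label{eq:bder}
\partial_bk=\alpha_1\alpha_2M,\qquad
\nabla_b\eps=\alpha_1\alpha_2(d_\eps+\gamma),\qquad
\nabla_b\varphi=\alpha_1\alpha_2(d_\varphi+\Gamma\gamma).
\end{equation}
Indeed, the triangular factor pulls a variation $\dot b$ back to the variation
\[
\dot F=\begin{pmatrix}\dot b\gamma^\top&\dot b\\-(\gamma^\top\dot b)\gamma^\top&-\gamma^\top\dot b\end{pmatrix},
\]
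and the contributions of the blocks other than $\dot b$ are given by Proposition~\ref{prop:normal}.2. The diagonal factor then multiplies the derivatives in $b$, $G_1$ and $h$ by $\alpha_1\alpha_2$, $\alpha_1$ and $\alpha_2$ respectively, and all others by at most $1$. We also note the following facts.
\begin{itemize}
\item[(a)] For bounded $\gamma$, all partial derivatives of $k,\eps,\varphi$ at $\hat\theta$ other than \eqref{eq:bder} are $O(\alpha_1+\alpha_2)$.
\item[(b)] The similarity $T$ preserves $\cZ$ and the value of $a$ on $\cZ$. Hence, apart from the derivatives in $b$ and $h$, the only nonzero partial derivative of $k$ or $\eps$ at $\hat\theta$ is $\partial_a\eps=-1$. In particular, $(k,\eps)$ is a submersion at $\hat\theta$.
\item[(c)] The derivatives of $k$ and $\eps$ in $h$ at $\hat\theta$ are $\alpha_2$ times their values at $\bar\theta$. This is because the triangular factor pulls $\dot h$ back to $\dot H=(\dot h\gamma^\top\ \ \dot h)$.
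\end{itemize}

\subsection{Failure above the threshold}

On $\{\eps>0\}$ put $s=k/\eps$. By \eqref{eq:normal}, $\nabla J(\theta)=\Phi(s(\theta),\theta)$, where
\[
\Phi(s,\theta)=2\,\partial k(\theta)^\top s-|s|^2\nabla\eps(\theta)+\nabla\varphi(\theta).
\]
As a function of two independent variables, $\Phi$ is smooth across the boundary. With $E=\partial k-s\nabla\eps^\top$ and $\Lambda=\frac14|\Phi|^2$, direct differentiation gives
\begin{equation}\label{eq:ident}
\partial s=\frac{E}{\eps},\qquad \partial_s\Phi=2E^\top,\qquad \nabla_s\Lambda=E\Phi,\qquad \nabla^2J=\frac2\eps E^\top E+\partial_\theta\Phi .
\end{equation}
For $\bar s\in\R^m$ and small $r>0$, define
\[
U_r(\bar s)=\{\theta:\ |\theta-\hat\theta|<r,\ \eps(\theta)>0,\ |s(\theta)-\bar s|<r\}.
\]
This subset of $\cS_\ell$ is open, and it is nonempty because $(k,\eps)$ is a submersion.

\begin{proposition}\label{prop:collision}
Suppose that at $(\bar s,\hat\theta)$ we have
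\begin{equation}\label{eq:crit}
\nabla_s\Lambda=0,\qquad\nabla_s^2\Lambda\succ0,\qquad\sigma:=\langle\nabla\eps,\Phi\rangle>0 .
\end{equation}
Let $\delta\in(0,1/3)$. For all small enough $r$ and every $\theta_0\in U_r(\bar s)$, the following hold.
\begin{enumerate}
\item The gradient flow converges in finite time to a point with $\eps=0$.
\item The constant step sizes for which gradient descent reaches a point with $\eps<0$ have lower density at least $1-3\delta$.
\end{enumerate}
In both cases $J=J(\theta_\circ)+O(r)$ until stability is lost.
\end{proposition}

\noindent\textbf{Proof.}
Fix a product $\Omega$ of closed balls centered at $\bar s$ and $\hat\theta$ on which $\mu I\preceq\nabla_s^2\Lambda\preceq LI$, with $\mu>0$, and $\langle\nabla\eps,\Phi\rangle\geqslant\sigma/2$. While $(s,\theta)\in\Omega$, the flow satisfies
\[
\dot\eps\leqslant-\sigma/2,\qquad|\dot\theta|=O(1),\qquad\dot s=-\nabla_s\Lambda/\eps .
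\]
Since $\eps(\theta_0)=O(r)$, this lasts for a time $O(r)$. The quantity $\chi=|\nabla_s\Lambda|$ starts at $O(r)$ and satisfies $\dot\chi\leqslant-\mu\chi/\eps+O(1)$ almost everywhere. Integrating gives $\int|\dot s|=\int\chi/\eps=O(r)$. So $(s,\theta)$ stays within $O(r)$ of $(\bar s,\hat\theta)$ and cannot leave $\Omega$ when $r$ is small. The flow therefore continues until $\eps$ reaches $0$, and $\theta$ has a limit because its speed is bounded. Along the way, $J=|s|^2\eps+\varphi=J(\theta_\circ)+O(r)$.

For gradient descent, a discrete version of these estimates shows that $\eps$ drops by about $\sigma\eta$ per step. It then jumps over zero, unless an iterate lands exceptionally close to the boundary. The proof, with the count of the exceptional step sizes, is in Appendix~\ref{app:steps}.\qed\\

The criterion \eqref{eq:crit} can always be met by a suitable choice of realization.

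\begin{theorem}\label{thm:flow}
Let $\ell\geqslant\min(m,p)+1$, $J^*_{\ell-1}\leqslant J_1<J_2<\infty$ and $\delta\in(0,1)$. There is a nonempty open set $U\subset\cS_\ell$ such that, for every $\theta_0\in U$:
\begin{enumerate}
\item the gradient flow converges in finite time to a controller with $\rho(\bA)=1$, and its cost stays in $(J_1,J_2)$;
\item for a set of constant step sizes of lower density at least $1-\delta$, gradient descent produces an iterate with $\rho(\bA)>1$, and all earlier iterates have cost in $(J_1,J_2)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
Take $\theta_\circ$ from Lemma~\ref{lem:choice}. By Proposition~\ref{prop:collision}, applied with $\delta/3$, it suffices to find $T$ and $\bar s$ satisfying \eqref{eq:crit}. For large $\kappa$ and $\alpha$, choose
\[
\alpha_1=\alpha,\qquad\alpha_2=1,\qquad\gamma=-d_\eps+\frac{2\kappa}{\alpha}M^\top e_1 .
\]
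By \eqref{eq:bder}, (b) and (c), the vector $\mathbf n=\nabla\eps(\hat\theta)/(2\kappa)$ does not depend on $\alpha$. Its components in $b$, $a$ and $h$ are
\[
M^\top e_1,\qquad-\frac1{2\kappa},\qquad\frac{\nabla_h\eps(\bar\theta)}{2\kappa},
\]
and the others vanish. Let $\alpha\to\infty$ with $\kappa$ fixed. Then $\partial k(\hat\theta)/\alpha$ tends to the matrix $\widetilde M$ that equals $M$ on the block $b$ and zero elsewhere, while $\nabla\varphi(\hat\theta)=O(\alpha)$. Hence, as polynomials in $S\in\R^m$,
\begin{equation}\label{eq:limit}
\frac{\kappa}{2\alpha^2}\,\Phi\Big(\frac{\alpha S}{\kappa},\hat\theta\Big)\longrightarrow\Phi_\kappa(S):=\widetilde M^\top S-|S|^2\mathbf n .
\end{equation}
The limit satisfies
\[
|\Phi_\kappa(S)|^2=\big|M^\top(S-|S|^2e_1)\big|^2+\frac{1+|\nabla_h\eps(\bar\theta)|^2}{4\kappa^2}\,|S|^4 .
\]
The map $S\mapsto M^\top(S-|S|^2e_1)$ vanishes at $e_1$, where its Jacobian $M^\top(I-2e_1e_1^\top)$ is injective. So the first term has a nondegenerate minimum at $e_1$. By the implicit function theorem, we can fix $\kappa$ so large that $|\Phi_\kappa|^2$ has a nondegenerate local minimum at some $S\neq0$. The radial derivative vanishes there, which means
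\[
0=\langle\Phi_\kappa,\widetilde M^\top S-2|S|^2\mathbf n\rangle=|\Phi_\kappa|^2-|S|^2\langle\mathbf n,\Phi_\kappa\rangle .
\]
The $a$-component of $\Phi_\kappa(S)$ is nonzero, so $\langle\mathbf n,\Phi_\kappa(S)\rangle>0$. By \eqref{eq:limit} and the implicit function theorem, the nondegenerate minimum and this strict inequality persist for large $\alpha$. This is \eqref{eq:crit}.\qed\\

The construction has a simple interpretation. The last state has a self-loop $a$ slightly above $1$, and the fast weights $b$ stabilize it. The cheapest way to do so reflects the pole across the unit circle, at a cost proportional to $a-1$. The gradient therefore lowers $a$ at a constant speed, and the reflected pole reaches the circle in finite time.

One may hope that a line search, which never accepts a destabilizing step, gets around the obstruction. A different choice of $T$ shows that it need not.

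\begin{theorem}\label{thm:armijo}
Let $\ell\geqslant\min(m,p)+2$, $J^*_{\ell-1}\leqslant J_1<J_2<\infty$ and $c\in(0,1)$. There are a nonempty open set $U\subset\cS_\ell$ and $\Delta>0$ with the following property. Every sequence in $\cS_\ell$ that starts in $U$ and satisfies
\begin{equation}\label{eq:descent}
J(\theta_{j+1})\leqslant J(\theta_j)-c\,|\nabla J(\theta_j)|\,|\theta_{j+1}-\theta_j|,\qquad|\theta_{j+1}-\theta_j|\leqslant\Delta,
\end{equation}
converges, has all its costs in $(J_1,J_2)$, and satisfies $\inf_j|\nabla J(\theta_j)|>0$.

This applies to gradient descent with any Armijo steps $\eta_j\leqslant\bar\eta:=c\Delta^2/J_2$. For backtracking with trial step at most $\bar\eta$, the limit has $\rho(\bA)=1$.
\end{theorem}

\noindent\textbf{Proof.}
Take $\theta_\circ$ from Lemma~\ref{lem:choice}, satisfying \eqref{eq:beta}, and let $\mathcal R=\operatorname{range}M^\top=(\ker M)^\perp$.

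\emph{Step 1: $d_\eps\in\mathcal R$ and $d_\varphi\notin\mathcal R$.} For $\beta\in\ker H_\circ$, the similarity $\left(\begin{smallmatrix}I&\varsigma\beta\\0&1\end{smallmatrix}\right)$ changes only two blocks of $\bar\theta$, which become $b=\varsigma(I-F_\circ)\beta$ and $G_1=G_\circ+\varsigma\beta g^\top$. It leaves $\eps$ and $\varphi$ unchanged. Differentiating at $\varsigma=0$ and using Proposition~\ref{prop:normal}.2, we get
\[
d_\eps^\top(I-F_\circ)\beta=0,\qquad d_\varphi^\top(I-F_\circ)\beta=-\beta^\top\nabla_GJ(\theta_\circ)g .
\]
The claim follows from Proposition~\ref{prop:normal}.3 and \eqref{eq:beta}.

\emph{Step 2: choice of $\gamma$.} Fix $\nu>\|\Gamma\|$. For $\xi\in\R^m$ with $|\xi|^2<4\nu$, put
\[
q(\xi)=(\nu I-\Gamma)^{-1}(d_\varphi-\Gamma d_\eps-M^\top\xi).
\]
Suppose that all these vectors lie in $\mathcal R$. Taking differences shows that $\mathcal R$ is invariant under $(\nu I-\Gamma)^{-1}$, hence under $\Gamma$. Then $q(0)\in\mathcal R$ and $d_\eps\in\mathcal R$ give $d_\varphi\in\mathcal R$, which contradicts Step 1. We may therefore fix $\xi$ with $q=q(\xi)\notin\mathcal R$. Setting $\gamma=q-d_\eps$, we have
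\begin{equation}\label{eq:match}
d_\varphi+\Gamma\gamma=M^\top\xi+\nu q .
\end{equation}

\emph{Step 3: choice of the scale.} Take $\alpha_1=\alpha_2=\alpha$ and let $\psi=\varphi-\xi^\top k-\nu\eps$, which is smooth near $\hat\theta$. Since $|\xi|^2<4\nu$,
\begin{equation}\label{eq:minorant}
J-\psi=\eps\,(|s|^2+\xi^\top s+\nu)\geqslant0\qquad\text{on }\{\eps>0\}.
\end{equation}
By \eqref{eq:bder} and \eqref{eq:match}, $\nabla_b\psi(\hat\theta)=0$. Hence $|\nabla\psi(\hat\theta)|=O(\alpha)$ by (a). On the other hand, the $b$-component of $\Phi(s,\hat\theta)$ is
\[
\alpha^2\big[M^\top(2s+\xi)+(\nu-|s|^2)\,q\big].
\]
As $M^\top$ is injective and $q\notin\mathcal R$, the bracket could vanish only if $s=-\xi/2$ and $|s|^2=\nu$, which is excluded. Its norm tends to infinity with $|s|$, so it has a positive minimum, independent of $\alpha$. We fix $\alpha$ so large that $c\inf_s|\Phi(s,\hat\theta)|>|\nabla\psi(\hat\theta)|$.

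Because $\nabla\eps(\hat\theta)\neq0$, we have $|\Phi(s,\theta)|\to\infty$ as $|s|\to\infty$, uniformly for $\theta$ near $\hat\theta$. By continuity, there are thus $\Delta,g_1,g_0>0$ such that, on the closed ball of radius $2\Delta$ around $\hat\theta$,
\[
|\nabla J|\geqslant g_1\ \text{ where }\eps>0,\qquad|\nabla\psi|\leqslant g_0,\qquad g_0<cg_1 .
\]

\emph{Step 4: trapping.} Let $U=U_r(0)$ with $r<\Delta$, so that $J(\theta_0)-\psi(\theta_0)=O(r)$. Let $\mathcal L_j=\sum_{i<j}|\theta_{i+1}-\theta_i|$. Suppose that $\theta_0,\dots,\theta_{j-1}$ are within $\Delta$ of $\hat\theta$. Then $\theta_j$ is within $2\Delta$, and \eqref{eq:descent} and \eqref{eq:minorant} give
\[
cg_1\mathcal L_j\leqslant J(\theta_0)-J(\theta_j)\leqslant J(\theta_0)-\psi(\theta_j)\leqslant J(\theta_0)-\psi(\theta_0)+g_0\mathcal L_j .
\]
Hence $\mathcal L_j=O(r)$ uniformly in $j$, and for small $r$ the point $\theta_j$ is again within $\Delta$ of $\hat\theta$. By induction, the sequence has length $O(r)$, so it converges, and $|\nabla J(\theta_j)|\geqslant g_1$. Moreover $\psi(\theta_j)\leqslant J(\theta_j)\leqslant J(\theta_0)$, and both bounds equal $J(\theta_\circ)+O(r)$.

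Finally, an Armijo step satisfies the first inequality in \eqref{eq:descent}, and also $|\theta_{j+1}-\theta_j|^2\leqslant\eta_jJ(\theta_0)/c\leqslant\Delta^2$. If the limit of a backtracking sequence belonged to $\cS_\ell$, local smoothness would bound the step sizes from below. This is incompatible with convergence and $|\nabla J(\theta_j)|\geqslant g_1$.\qed\\

Condition \eqref{eq:descent} does not require the step to be along the gradient. It also covers Armijo steps along any directions whose angle with $-\nabla J$ is bounded away from $\pi/2$, such as uniformly conditioned preconditioners. The bound $\bar\eta$ depends on the problem. Since multiplying $(Q,R)$ by a constant amounts to rescaling the steps, any fixed backtracking scheme fails on these plants once the cost is multiplied by a small enough constant. Both theorems also hold for continuous-time plants, as shown in Appendix~\ref{app:ct}.

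\subsection{Convergence below the threshold}

All the failures above occur at costs greater than $J^*_{\ell-1}$. Below this level, the conservation of the imbalance supplies the compactness that the cost lacks.

\begin{theorem}\label{thm:positive}
Let $\ell=n$ and let $\theta_0\in\cS_n$ satisfy $J(\theta_0)<J^*_{n-1}$. Then the gradient flow exists for all time and its cost tends to $J^*$. The cost also tends to $J^*$ for backtracking, and for every sufficiently small constant step size.
\end{theorem}

\noindent\textbf{Proof.}
Differentiating $J(T\cdot\theta)=J(\theta)$ at $T=I$ gives
\[
\nabla_FJ\,F^\top-F^\top\nabla_FJ+\nabla_GJ\,G^\top-H^\top\nabla_HJ=0 .
\]
Adding the transpose shows that $D$ is constant along the flow, and that
\[
D(\theta-\eta\nabla J(\theta))=D(\theta)+\eta^2D(\nabla J(\theta)).
\]
Since $\|D(\nabla J)\|\leqslant|\nabla J|^2$, Armijo steps of size at most $\bar\eta$ change $D$ by at most $\bar\eta J(\theta_0)/c$ in total. The flow and all such sequences thus remain in
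\[
\mathcal K=\{\theta\in\cS_n:\ J(\theta)\leqslant J(\theta_0),\ \|D(\theta)\|\leqslant\|D(\theta_0)\|+\bar\eta J(\theta_0)/c\}.
\]
This set is bounded by Proposition~\ref{prop:bounded}.3. By Proposition~\ref{prop:bounded}.2, every point of its closure has a stabilizing minimal realization of cost less than $J^*_{n-1}$. That realization must have order $n$. So $\mathcal K$ is a compact subset of $\cS_n$ and consists of minimal controllers.

In particular, the flow is global. By compactness there is also $\eta_*>0$ such that every step of size at most $\eta_*$ from a point of $\mathcal K$ satisfies the Armijo condition. Hence constant steps $\eta\leqslant\min(\eta_*,\bar\eta)$ are Armijo steps, and backtracking from $\bar\eta$ yields steps bounded from below. In each case $|\nabla J|^2$ is integrable or summable along the trajectory, which therefore has a stationary limit point in $\mathcal K$. Minimal stationary points of order $n$ are optimal (see \cite{tzl} and Appendix~\ref{app:minimal}). As the cost is nonincreasing, it tends to $J^*$.\qed

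\begin{corollary}\label{cor}
Let $\ell\geqslant n$, $\ell>\min(m,p)$ and $\bar J\in(J^*,\infty]$. The following are equivalent.
\begin{enumerate}
\item Gradient flow drives the cost to $J^*$ from every $\theta_0\in\cS_\ell$ with $J(\theta_0)<\bar J$.
\item It does so from Lebesgue-almost every such $\theta_0$.
\item $\bar J\leqslant J^*_{\ell-1}$.
\end{enumerate}
In particular, convergence from almost every stabilizing initialization holds if and only if $\cS_{\ell-1}$ is empty. It fails whenever $\rho(A)<1$, and whenever $\ell>n$.
\end{corollary}

\noindent\textbf{Proof.}
The third statement implies $J^*_{\ell-1}>J^*$, hence $\ell=n$, and Theorem~\ref{thm:positive} gives the first. The first implies the second. If the third fails, Theorem~\ref{thm:flow} with $J^*_{\ell-1}<J_1<J_2<\bar J$ contradicts the second. Finally, $\cS_{\ell-1}$ contains the zero controller if $\rho(A)<1$, and a padded optimal controller if $\ell>n$.\qed\\

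When $\cS_{\ell-1}$ is nonempty, every initialization law with a positive density on $\cS_\ell$ therefore fails with positive probability, and the cost at failure can be arbitrarily large. For $\ell>n$, failure also occurs at costs arbitrarily close to $J^*$. Since the nonminimal controllers form a closed null set, the open sets in Theorems~\ref{thm:flow} and~\ref{thm:armijo} can be taken to contain only minimal controllers.

\section{Conclusion and Perspectives}

We have shown that plain policy gradient for LQG control does not in general converge from almost every stabilizing initialization, and that the largest safe sublevel set is determined by the best controller with one state fewer. The obstruction is a mode of the controller that becomes unobservable just as it becomes marginally stable. It is not detected by an analysis of local minima and saddle points.

Our open sets lie near the stability boundary and use unbalanced realizations, and we give no lower bound on their probability under a particular initialization scheme. Estimating this probability is a natural next step. The case $\ell\leqslant\min(m,p)$ remains open, as do line searches with $\ell=\min(m,p)+1$ or with arbitrarily long steps. It would also be interesting to know whether methods that are invariant under changes of realization, such as that of \cite{km}, can reach the boundary in a similar way.

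\appendix
\section{Appendix}

\subsection{Background: Minimal stationary points are optimal}\label{app:minimal}

Theorem~\ref{thm:positive} uses the following fact from \cite{tzl}: if $\theta\in\cS_n$ is minimal and $\nabla J(\theta)=0$, then $J(\theta)=J^*$. We include a proof under our assumptions.

Consider the stationary closed loop, and let $X$ be the covariance of $(x_t,z_t)$. Let $Y=\bC^\top\bC+\bA^\top Y\bA$ and $(\mathsf p_t,\mathsf q_t)=Y(x_t,z_t)$. By minimality, $X,Y\succ0$. Differentiating $J=\tr(\bB^\top Y\bB)$ gives
\[
\nabla_FJ=2\E[\mathsf q_{t+1}z_t^\top],\qquad
\nabla_GJ=2\E[\mathsf q_{t+1}y_t^\top],\qquad
\nabla_HJ=2\E[(Ru_t+B^\top\mathsf p_{t+1})z_t^\top].
\]
At a stationary point, $\mathsf q_{t+1}$ is uncorrelated with $(z_t,y_t)$, hence with $z_{t+1}$. Thus $Y_{21}X_{12}=-Y_{22}X_{22}$, and the square matrix $Y_{21}$ is invertible. After a similarity we may assume $Y_{21}=-Y_{22}$, so that $\mathsf q_t=-Y_{22}\tilde x_t$ with $\tilde x_t=x_t-z_t$.

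Now $\tilde x_{t+1}$ is uncorrelated with $(z_t,y_t)$, so $z_{t+1}$ is the linear regression of $x_{t+1}$ on $(z_t,y_t)$. These regressors have a nonsingular covariance, and $\tilde x_t$ is uncorrelated with $z_t$. With $\Sigma$ the covariance of $\tilde x_t$, this gives
\[
G=A\Sigma C^\top(C\Sigma C^\top+V)^{-1},\qquad F=A+BH-GC .
\]
It follows that $\Sigma=(A-GC)\Sigma(A-GC)^\top+W+GVG^\top$, which is the filtering Riccati equation.

Next let $P=Y_{11}-Y_{22}$, so that $\mathsf p_t=Px_t+Y_{22}\tilde x_t$. The condition $\nabla_HJ=0$ becomes $RH+B^\top P(A+BH)=0$. Restricting the equation for $Y$ to the invariant subspace $\{z=x\}$ gives $P=Q+H^\top RH+(A+BH)^\top P(A+BH)$. So $P$ solves the control Riccati equation. Both solutions are stabilizing, since the spectrum of $\bA$ is the union of those of $A+BH$ and $A-GC$. Hence $\theta$ is the classical LQG controller.

\subsection{Detailed proof of Proposition~\ref{prop:collision} for constant steps}\label{app:steps}

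We keep $\Omega$, $\mu$ and $L$ from the proof for the flow. A subscript $j$ denotes evaluation at the $j$-th iterate, and $\chi_j=|\nabla_s\Lambda_j|$. Implied constants may depend on $\delta$, but not on $r$, $\theta_0$, $\eta$ or $N$. Call a step size $\eta\leqslant r$ \emph{$N$-regular} if $\eps_j\geqslant\delta\sigma\eta$ for $j=0,\dots,N$. The induction below shows in particular that $\theta_0,\dots,\theta_{N+1}$ then lie in the domain of $\eps$.

\paragraph{The iterates stay near $(\bar s,\hat\theta)$}
Let $\eta$ be $N$-regular, and suppose for now that $(s_j,\theta_j)\in\Omega$ for $j\leqslant N$. By Taylor's formula, $\eps_{j+1}=\eps_j-\eta\langle\nabla\eps_j,\Phi_j\rangle+O(\eta^2)\leqslant\eps_j-\sigma\eta/4$. Hence $N\eta=O(r)$. For $j<N$ put $\omega_j=\eta/\eps_{j+1}\leqslant1/(\delta\sigma)$. Expanding $k$ and $\eps$ and using \eqref{eq:ident}, we get
\begin{equation}\label{eq:sstep}
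s_{j+1}-s_j=\frac{k_{j+1}-s_j\eps_{j+1}}{\eps_{j+1}}=-\omega_j\nabla_s\Lambda_j+O(\eta).
\end{equation}
Consequently $\nabla_s\Lambda_{j+1}=(I-\omega_j\mathcal M_j)\nabla_s\Lambda_j+O(\eta)$, where $\mathcal M_j$ is an average of Hessians and $\mu I\preceq\mathcal M_j\preceq LI$. If $\omega_j\leqslant1/L$, this gives
\[
\chi_{j+1}\leqslant(1-\mu\omega_j)\chi_j+O(\eta).
\]
The remaining indices have $\eps_{j+1}<L\eta$. They come last, there are at most $4L/\sigma+1$ of them, and they satisfy $\chi_{j+1}=O(\chi_j+\eta)$. Since $\chi_0=O(r)$, summation yields
\begin{equation}\label{eq:sum}
\max_{j\leqslant N}\chi_j=O(r),\qquad\sum_{j<N}(\omega_j\chi_j+\eta)=O(r).
\end{equation}
By \eqref{eq:sstep}, all $(s_j,\theta_j)$ with $j\leqslant N$ are within $O(r)$ of $(\bar s,\hat\theta)$.

Formula \eqref{eq:sstep} only needs $(s_j,\theta_j)\in\Omega$ and $\eps_{j+1}\geqslant\delta\sigma\eta$. So one further regular step moves the pair by $O(r)$, and keeps it in $\Omega$ when $r$ is small. Induction on $N$ removes the temporary assumption. We conclude that, for $j\leqslant N$,
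\begin{equation}\label{eq:drop}
J(\theta_j)=J(\theta_\circ)+O(r),\qquad\eps_{j+1}=\eps_j-\sigma\eta\,(1+O(r)).
\end{equation}

\paragraph{Dependence on the step size}
Let $\Xi_j=\partial_\eta\theta_j+j\Phi_j$, so that $\Xi_0=0$. Differentiating the iteration gives
\[
\Xi_{j+1}=(I-\eta\nabla^2J_j)\,\Xi_j+j\eta\,\nabla^2J_j\,\Phi_j+(j+1)(\Phi_{j+1}-\Phi_j).
\]
By \eqref{eq:ident}, \eqref{eq:sstep} and $\eta/\eps_j\leqslant\omega_j$, both $\eta\nabla^2J_j\Phi_j$ and $\Phi_{j+1}-\Phi_j$ are $O(\omega_j\chi_j+\eta)$ for $j<N$. The singular part $2E^\top E/\eps$ of the Hessian is positive semidefinite. Hence $\|I-\eta\nabla^2J_j\|\leqslant1+O(\eta)$ whenever $\eps_j\geqslant\eta\max_\Omega\|E\|^2$. For the boundedly many other indices, this norm is $O(1)$. Products of consecutive factors are therefore $O(1)$, and \eqref{eq:sum} gives $|\Xi_N|=O(Nr)$. Thus
\begin{equation}\label{eq:deta}
\partial_\eta\eps_N=\langle\nabla\eps_N,\Xi_N-N\Phi_N\rangle=-N\sigma\,(1+O(r)).
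\end{equation}

\paragraph{Counting destabilizing step sizes}
Fix $\theta_0$ and a large $N\geqslant1/r$. All sufficiently small step sizes are $N$-regular. Let $(0,\eta_N]$ be the maximal interval of $N$-regular step sizes starting at $0$; it contains its right endpoint by continuity. By \eqref{eq:drop}, $\eta_N<r$ for large $N$. So one of the inequalities defining regularity is an equality at $\eta_N$, and it is the one with $j=N$ because $\eps_j$ decreases.

The function $\pi(\eta)=\eps_N/(\sigma\eta)$ thus goes from $+\infty$ to $\delta$ on $(0,\eta_N]$. By \eqref{eq:deta},
\[
\pi'(\eta)=-\frac{N(1+O(r))+\pi(\eta)}{\eta}<0 .
\]
Let $I_N$ be the interval where $\delta<\pi<1-\delta$. For $\eta\in I_N$ and $r$ small, \eqref{eq:drop} gives $\eps_{N+1}\leqslant\sigma\eta(-\delta+O(r))<0$. So stability is lost exactly at iteration $N+1$, and in particular the intervals $I_N$ are disjoint. Summing \eqref{eq:drop} shows that $\eta=\frac{\eps_0}{\sigma N}(1+O(r))$ on $I_N$. The formula for $\pi'$ then yields
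\[
\mathrm{Leb}(I_N)=(1-2\delta)\,\frac{\eps_0}{\sigma N^2}\,(1+O(r)).
\]
For small $\bar\eta$, the interval $(0,\bar\eta)$ contains every $I_N$ with $N\geqslant N_0$, where $N_0=\frac{\eps_0}{\sigma\bar\eta}(1+O(r))$. Since $\sum_{N\geqslant N_0}N^{-2}\geqslant1/N_0$, the union of the $I_N$ has lower density at least $(1-2\delta)(1-O(r))$. This is at least $1-3\delta$ when $r$ is small.\qed

\subsection{Continuous-time plants}\label{app:ct}

For a continuous-time plant, a controller is stabilizing when $\bA$ is Hurwitz, and $J=\int_0^\infty|\bC e^{\bA t}\bB|^2dt$. Theorems~\ref{thm:flow} and~\ref{thm:armijo} hold with $\rho(\bA)-1$ replaced by the spectral abscissa of $\bA$. The proofs need the following changes.

The unit circle is replaced by the imaginary axis, and Proposition~\ref{prop:bounded}.2 follows from Fatou's lemma applied to the integral. In Lemma~\ref{lem:choice}, the appeal to Proposition~\ref{prop:bounded}.1 is replaced by the following argument. Let $\mathsf P$ and $\mathsf K$ be the transfer functions of the plant and the controller. A bound on $J$ bounds the $H_2$ norm of $\Psi=\mathsf K(I-\mathsf P\mathsf K)^{-1}$, so $|\Psi(\zeta)|=O(\zeta^{-1/2})$ for real $\zeta>0$. Hence $\mathsf K=(I+\Psi\mathsf P)^{-1}\Psi$ is uniformly bounded at each sufficiently large $\zeta$. Choosing $\zeta$ with $H_\circ(\zeta I-F_\circ)^{-1}\beta\neq0$ bounds $\varsigma$, as required.

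The appended state has self-loop $0$. In Proposition~\ref{prop:normal} we set $\eps=-\lambda$, so that $\eps=-a$ on $\cZ$, and we replace $1-\lambda^2$ by $-2\lambda$ and $1+\lambda$ by $2$. There and in Step 1 of Theorem~\ref{thm:armijo}, the matrices $I-A$, $I-F_\circ$ and $I-\bA(\theta_\circ)$ become $-A$, $-F_\circ$ and $-\bA(\theta_\circ)$. The remaining arguments use only the normal form \eqref{eq:normal} and the action of similarities, and are unchanged.

\end{document}
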